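\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}

\title{A Short Proof of the Gradient Multi-Normalization Theorem\\ and the Limits of Its Scope}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stateless optimizers such as SWAN and SinkGD pre-process a gradient by normalizing it alternately in two norms. \citet{scetbon} state that these iterates approach the common fixed points of the two normalizations whenever both have outputs of the same constant Euclidean length. We prove this theorem with a single supporting hyperplane: as stated, the hypothesis forces both norms to be the same multiple of the Euclidean norm, so the first iterate is already a fixed point. The norms used in practice satisfy the hypothesis only in a weaker sense, after a suitable tie-breaking. We show that the theorem is false in that sense, even for the norms of SinkGD, and we locate the invalid step in the original proof. We then give a valid replacement and short proofs of convergence for both optimizers, under a condition on the zero pattern for SinkGD that is necessary and sufficient.
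\end{abstract}

\section{Introduction}

Many optimizers for large language models replace the gradient by the direction best aligned with it on the unit sphere of some norm \citep{bernstein}. The \texttt{MultiNorm} procedure of \citet{scetbon} applies several such normalizations in turn. It includes SWAN \citep{ma}, which normalizes rows and then whitens, and SinkGD, which normalizes rows and columns. The main theorem of \citet[Theorem~3.6]{scetbon} asserts that, for two norms satisfying a constant-length assumption, the iterates approach the set of points fixed by both normalizations. Its proof uses two lemmas, dual norms, a monotone sequence and repeated extraction of subsequences.

\paragraph{Contributions.} Our starting point is that \emph{every} point of a unit sphere is a best-aligned direction for some gradient. An assumption on the length of these directions is therefore an assumption on the whole sphere. This has the following consequences.
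\begin{itemize}
\item \textbf{A short proof of the theorem.}
\begin{enumerate}
\item We prove the theorem as stated in a few lines, with no limiting argument, and strengthen its conclusion to termination after one step (Theorem~\ref{thm:main}).
\item The proof shows that the stated hypothesis admits only multiples of the Euclidean norm.
\end{enumerate}
\item \textbf{The scope of the theorem under tie-breaking.}
\begin{enumerate}
\item If the hypothesis is imposed only on one selected maximizer, as the intended applications require, the statement is false (Examples~\ref{ex:plane} and~\ref{ex:sink}). Every non-Euclidean norm admitted in this way yields a counterexample (Proposition~\ref{prop:sharp}).
\item We prove a corrected statement in that generality (Theorem~\ref{thm:ties}) and determine exactly when the original conclusion holds for SWAN and SinkGD (Proposition~\ref{prop:swan} and Theorem~\ref{thm:sink}).
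\end{enumerate}
\end{itemize}

\subsection{Related Work}

\paragraph{Gradient Multi-Normalization.} The only earlier argument for the theorem that we know of is the original one. Our numbering and comments refer to the arXiv version of \citet{scetbon}; we have not examined the proof in the proceedings version. \citet{kim} show that many compositions of normalizations are not linear maximization oracles of any set. \citet{dewulf} prove local linear convergence, under a regularity condition, for alternating row normalization and whitening of tall matrices. Both works note that row normalization is redundant after whitening a wide matrix, which is the idea behind Proposition~\ref{prop:swan}. We are not aware of an earlier observation that the hypothesis of the theorem forces Euclidean norms.

\paragraph{Alternating Projection.} For compact non-convex sets, alternating nearest-point projections accumulate at pairs of mutually nearest points, which need not coincide; see for instance \citet{tropp}. Theorem~\ref{thm:ties} is this standard argument, applied after recognizing \texttt{MultiNorm} as such a scheme. The description of the fixed points in Lemma~\ref{lem:nearest} corresponds to Lemma~B.1 of \citet{scetbon}, and we reprove it.

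\paragraph{Matrix Scaling.} \citet{scetbon} observe that the squared entries of the SinkGD iterates follow Sinkhorn's algorithm. In those variables, the criterion of Theorem~\ref{thm:sink} is classical \citep{sinkhorn,csiszar}, and the oscillation that occurs when it fails is well understood \citep{brossard}. Our potential is a multiplicative form of the relative entropy used by \citet{csiszar} and \citet{chakrabarty}. Measuring progress by the AM--GM inequality follows \citet{linial}. We include the proof for completeness and claim no new result on matrix scaling.

\section{Background}

\paragraph{Normalized Projections.} Given a norm $g$ on $\R^d$ and $x\in\R^d$, the normalized projection $\cP_g(x)$ is obtained by solving
\begin{equation}\label{eq:proj}
\max_{z:\ g(z)=1}\ \langle x,z\rangle .
\end{equation}
For two norms $g_1,g_2$ and a starting point $x_0\in\R^d$, \texttt{MultiNorm} generates
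\begin{equation}\label{eq:seq}
x_{2k+1}=\cP_{g_1}(x_{2k}),\qquad x_{2k+2}=\cP_{g_2}(x_{2k+1}),\qquad k\ge 0 .
\end{equation}
We write $\cF:=\{x:\ \cP_{g_1}(x)=\cP_{g_2}(x)=x\}$ and $d(x,A):=\inf_{z\in A}\|x-z\|_2$, with $d(x,\emptyset)=+\infty$. On matrices, $\|\cdot\|_2$ denotes the Frobenius norm.

\paragraph{The Constant-Length Hypothesis.} \citet{scetbon} define $\cP_g(x)$ as \emph{the} solution of~\eqref{eq:proj} and assume $\|\cP_g(x)\|_2=c$ for all $x$. They specify no tie-breaking rule, and their proof uses uniqueness when it identifies an arbitrary maximizer with the projection. The following formulation contains their hypothesis and does not require uniqueness.

\begin{assumption}\label{ass:all}
For every $x\neq0$, every solution of~\eqref{eq:proj} has Euclidean length $c$, where $c>0$ is a constant.
\end{assumption}

\section{On the Convergence of Multi-Normalization}

We first treat the theorem as stated, and then ask what survives when ties may be broken. Proofs are collected in Appendix~\ref{app:proofs}.

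\subsection{Convergence in One Step}

\begin{theorem}\label{thm:main}
Let $g_1$ and $g_2$ satisfy Assumption~\ref{ass:all} with the same constant $c$. Then $g_1=g_2=\|\cdot\|_2/c$, and for every $x_0\in\R^d$ the sequence~\eqref{eq:seq} satisfies $x_k=x_1\in\cF$ for all $k\ge1$. In particular,
\[
d(x_k,\cF)\xrightarrow[k\to\infty]{}0 .
\]
\end{theorem}

The last assertion is Theorem~3.6 of \citet{scetbon}. Its complete proof is the paragraph in Appendix~\ref{app:main}, which uses nothing else from this paper.

\subsection{On the Role of Tie-Breaking}

To include non-Euclidean norms, one has to weaken the hypothesis. The natural way is to constrain only the maximizer that the algorithm returns.

\begin{assumption}\label{ass:sel}
For every $x$, a solution $\cP_g(x)$ of~\eqref{eq:proj} has been selected, and $\|\cP_g(x)\|_2=c$, where $c>0$ is a constant.
\end{assumption}

Under this assumption the conclusion of the theorem can fail on an open set of starting points, even if $\cF\neq\emptyset$ and the iterates never meet a tie.

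\begin{example}\label{ex:plane}
On $\R^2$, let
\[
g_1(s,t)=|s|+|t|,\qquad g_2(s,t)=\bigl|s-\tfrac34t\bigr|+\tfrac54|t|,\qquad u=(0,1),\qquad v=\bigl(\tfrac35,\tfrac45\bigr).
\]
The unit balls have vertices $\pm(1,0),\pm u$ and $\pm(1,0),\pm v$ respectively. Selecting a maximizing vertex gives Assumption~\ref{ass:sel} with $c=1$, and $(1,0)\in\cF$. On the cone $t>|s|$, which contains $v$, we have $\cP_{g_1}=u$. Also $\cP_{g_2}(u)=v$. From any $x_0$ in this cone, the iterates are therefore $u,v,u,v,\dots$. Since $g_2(u)=2$ and $g_1(v)=7/5$, both points lie outside the closed set $\{g_1=g_2=1\}$, which contains $\cF$. Hence $d(x_k,\cF)\not\to0$.
\end{example}

\begin{remark}
The example isolates the invalid step in Appendix~B.2 of \citet{scetbon}. That argument arrives at cluster points with $u=\cP_{g_1}(v)$ and $v=\cP_{g_2}(u)$, denoted there by $x_1$ and $x_2$. It then rewrites $\langle\cP_{g_2}\circ\cP_{g_1}(v),\cP_{g_1}(v)\rangle$ as $\langle v,\cP_{g_2}(v)\rangle$, which equals $c^2$. Substitution gives only $\langle v,\cP_{g_1}(v)\rangle=\langle v,u\rangle$. In Example~\ref{ex:plane} this is $4/5$, while $c^2=1$.
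\end{remark}

The next result shows that the failure does not depend on a special choice of norm.

\begin{proposition}\label{prop:sharp}
Let $g_1\neq\|\cdot\|_2/c$ satisfy Assumption~\ref{ass:sel} with constant $c$. There are an orthogonal reflection $H$, a selection for $g_2:=g_1\circ H$ satisfying Assumption~\ref{ass:sel} with the same constant, and a point $x_0$ such that $d(x_k,\cF)\not\to0$.
\end{proposition}

Thus Theorem~\ref{thm:main} cannot be extended to any larger class of normalized projections that satisfy Assumption~\ref{ass:sel} and that is closed under orthogonal changes of coordinates.

\subsection{A Valid Statement with Tie-Breaking}

\paragraph{Notations.} Let $g_1,g_2$ satisfy Assumption~\ref{ass:sel} with the same $c$. We define two non-empty compact sets and the step lengths
\[
\cE_i:=\{z:\ g_i(z)=1,\ \|z\|_2=c\}\quad(i=1,2),\qquad \delta_k:=\|x_{k+1}-x_k\|_2 .
\]

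\begin{lemma}\label{lem:nearest}
For every $x$, $\cP_{g_i}(x)$ is a nearest point to $x$ in $\cE_i$. Consequently $\cF=\cE_1\cap\cE_2$.
\end{lemma}

So \texttt{MultiNorm} is ordinary alternating projection between $\cE_1$ and $\cE_2$, which gives the corrected statement.

\begin{theorem}\label{thm:ties}
Let $g_1,g_2$ satisfy Assumption~\ref{ass:sel} with the same constant. Then $(\delta_k)_{k\ge1}$ is non-increasing, with limit $\delta\ge0$, and every cluster point $(u,v)\in\cE_1\times\cE_2$ of $(x_{2k-1},x_{2k})_{k\ge1}$ satisfies
\begin{equation}\label{eq:pair}
\|u-v\|_2=d(u,\cE_2)=d(v,\cE_1)=\delta .
\end{equation}
Moreover, $d(x_k,\cF)\to0$ if and only if $\delta=0$.
\end{theorem}

\section{SWAN and Sinkhorn: the Two Intended Instances}

We now work on $\R^{m\times n}$, write $X_k$ for the iterates, and consider
\[
g_{\rm row}(X)=\frac{\max_i\|X_{i,:}\|_2}{\sqrt n},\qquad
g_{\rm col}(X)=\frac{\max_j\|X_{:,j}\|_2}{\sqrt m},\qquad
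g_{\rm sp}(X)=\frac{\sigma_{\max}(X)}{\sqrt n},
\]
the last one for $m\le n$. The first projection rescales each row to length $\sqrt n$, and replaces a zero row by some row of that length. The second treats columns in the same way, with length $\sqrt m$. The third maps $X$ to $\sqrt n\,UV^\top$, for a singular value decomposition $X=U\Sigma V^\top$ with $U\in\R^{m\times m}$ and $V\in\R^{n\times m}$.

All three satisfy Assumption~\ref{ass:sel} with $c=\sqrt{mn}$. For $m,n\ge2$, none is a multiple of the Frobenius norm, so none satisfies Assumption~\ref{ass:all}. Their convergence needs a separate argument.

\paragraph{SWAN.} Here the sets $\cE_i$ are nested, and one round is enough.

\begin{proposition}\label{prop:swan}
Let $m\le n$ and $(g_1,g_2)=(g_{\rm row},g_{\rm sp})$. For every $X_0$, we have $X_k=X_2\in\cF$ for all $k\ge2$.
\end{proposition}

\paragraph{SinkGD.} For $(g_1,g_2)=(g_{\rm row},g_{\rm col})$, the set $\cF$ consists of the matrices whose rows all have length $\sqrt n$ and whose columns all have length $\sqrt m$. It contains the all-ones matrix, but the iterates need not approach $\cF$.

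\begin{example}\label{ex:sink}
For $m=2$ and $n=3$, one orbit is
\[
X_0=\begin{pmatrix}1&1&0\\0&0&1\end{pmatrix},\qquad
X_1=\begin{pmatrix}\sqrt{3/2}&\sqrt{3/2}&0\\0&0&\sqrt3\end{pmatrix},\qquad
X_2=\sqrt2\,X_0,\qquad X_3=X_1 .
\]
Every maximizer along this orbit is unique. Since $\delta=\|X_2-X_1\|_2>0$, we have $d(X_k,\cF)\not\to0$.
\end{example}

The zero pattern is the only obstruction.

\begin{theorem}\label{thm:sink}
Let $(g_1,g_2)=(g_{\rm row},g_{\rm col})$, and let $X_0$ have no zero row or column. Then $d(X_k,\cF)\to0$ if and only if some $Y\in\cF$ vanishes wherever $X_0$ does. In particular, $d(X_k,\cF)\to0$ whenever $X_0$ has no zero entry.
\end{theorem}

\begin{remark}
For an arbitrary $X_0$, the iterate $X_2$ has no zero row or column. The criterion then applies with $X_2$ in place of $X_0$.
\end{remark}

\paragraph{Conclusion.} As stated, the multi-normalization theorem follows from one supporting hyperplane, because its hypothesis allows only Euclidean norms. With tie-breaking it is false, and convergence to $\cF$ depends on the pair of norms and on the starting point. The conclusion does hold for SWAN from every gradient and for SinkGD from every gradient without zero entries. The empirical results of \citet{scetbon} are unaffected.

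\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

We use the supporting hyperplane theorem \citep[Section~11]{rockafellar}: if $z$ is a boundary point of a closed convex set $B\subset\R^d$, there is $x\neq0$ with $\langle x,y\rangle\le\langle x,z\rangle$ for all $y\in B$.

\begin{proof}
Let $g\in\{g_1,g_2\}$ and let $g(z)=1$. A hyperplane supporting the unit ball of $g$ at $z$ gives an $x\neq0$ for which $z$ solves~\eqref{eq:proj}. Hence $\|z\|_2=c$, and by homogeneity $g=\|\cdot\|_2/c$. By Cauchy--Schwarz, both projections therefore send each $x\ne0$ to $c\,x/\|x\|_2$. Since $g_1(x_1)=1$, we have $\|x_1\|_2=c$, so both projections fix $x_1$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sharp}}

\begin{proof}
Choose $v$ with $\|v\|_2=c$ and $g_1(v)\neq1$, and put $u=\cP_{g_1}(v)$. Then $u\neq v$ and $\|u\|_2=\|v\|_2$, so the reflection $H$ in the hyperplane $(u-v)^\perp$ exchanges $u$ and $v$. Since $H=H^\top=H^{-1}$, the map $\cP_{g_2}(x):=H\cP_{g_1}(Hx)$ selects a solution of~\eqref{eq:proj} for $g_2=g_1\circ H$, and this solution has length $c$. Now $\cP_{g_2}(u)=H\cP_{g_1}(v)=v$. Starting from $x_0=v$, every even iterate is thus $v$, which lies outside the closed set $\{g_1=1\}\supset\cF$.
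\end{proof}

\subsection{Proof of Lemma~\ref{lem:nearest}}

\begin{proof}
The point $\cP_{g_i}(x)$ belongs to $\cE_i$ and maximizes $\langle x,\cdot\rangle$ over $\{g_i=1\}\supset\cE_i$. For $z\in\cE_i$ we have $\|x-z\|_2^2=\|x\|_2^2+c^2-2\langle x,z\rangle$, so it is a nearest point. In particular, $\cP_{g_i}(x)=x$ exactly when $x\in\cE_i$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ties}}

\begin{proof}
For $k\ge1$, the points $x_k$ and $x_{k+2}$ lie in the same set $\cE_i$, and $x_{k+2}$ is a nearest point to $x_{k+1}$ in that set. Hence $\delta_{k+1}\le\delta_k$. Lemma~\ref{lem:nearest} also gives
\[
\|x_{2k-1}-x_{2k}\|_2=d(x_{2k-1},\cE_2)=\delta_{2k-1},\qquad d(x_{2k},\cE_1)=\delta_{2k},
\]
and passing to the limit along a subsequence yields~\eqref{eq:pair}.

If $\delta=0$, then every cluster point of the bounded sequence $(x_k)$ lies in $\cE_1\cap\cE_2=\cF$, so $d(x_k,\cF)\to0$. Conversely, $\cF$ is contained in both sets $\cE_i$, so the display gives $\delta_k\le d(x_k,\cF)$ for all $k\ge1$.
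\end{proof}

\subsection{Proof of Proposition~\ref{prop:swan}}

\begin{proof}
We have $X_2=\sqrt n\,UV^\top$ with $UU^\top=V^\top V=I_m$, so $X_2X_2^\top=nI_m$. Every row of $X_2$ thus has length $\sqrt n$, which gives $X_2\in\cE_1$. As $X_2\in\cE_2$, Lemma~\ref{lem:nearest} shows that $X_2\in\cF$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sink}}

\begin{proof}
Each step multiplies rows or columns by positive numbers, so all iterates have the zero pattern of $X_0$. If $d(X_k,\cF)\to0$, any cluster point of $(X_k)$ lies in the closed set $\cF$ and can serve as $Y$.

Conversely, given $Y$, define
\[
\Phi(X):=\prod_{(i,j):\,Y_{ij}\neq0}|X_{ij}|^{Y_{ij}^2/(mn)} .
\]
The exponents sum to $1/m$ in each row, to $1/n$ in each column, and to $1$ overall. For $k\ge1$ we have $\|X_k\|_2=\sqrt{mn}$, and therefore $0<\Phi(X_k)\le\sqrt{mn}$.

Suppose that $k\ge1$ and that $X_{k+1}$ is obtained by normalizing rows. Then $X_k=\mathrm{Diag}(r)X_{k+1}$ with all $r_i>0$, and the rows of $X_{k+1}$ have length $\sqrt n$. The AM--GM inequality gives
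\[
\frac{\Phi(X_k)}{\Phi(X_{k+1})}=\prod_{i=1}^m r_i^{1/m}\le\frac1m\sum_{i=1}^m r_i=\frac{\langle X_k,X_{k+1}\rangle}{mn}=1-\frac{\delta_k^2}{2mn}.
\]
Exchanging rows and columns gives the same bound on the ratio for a column step. Thus $(\Phi(X_k))_{k\ge1}$ is positive, non-decreasing and bounded, so the ratio tends to $1$. Hence $\delta_k\to0$, and Theorem~\ref{thm:ties} gives $d(X_k,\cF)\to0$.

If $X_0$ has no zero entry, we may take $Y$ to be the all-ones matrix.
\end{proof}

\end{document}
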